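# Maximum Likelihood Voting on Partial Ballots Is Uncomputable When the Log-Concave Noise Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

A *random utility model* turns ballots into a social choice by estimating a mean utility for each alternative. For a fixed log-concave noise distribution, this is a concave maximization problem. We show that no algorithm can always find a winner if the noise distribution, common to all alternatives, is also selected by exact maximum likelihood among the log-concave distributions. The result concerns ballots that rank subsets of a fixed, very large set of alternatives. It holds on profiles that the model fits perfectly, and even if any alternative within a fixed number of noise standard deviations of the top is accepted. For complete rankings, we show that it is undecidable whether the likelihood can reach a given threshold.

## 1 Introduction

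A long tradition in social choice regards ballots as noisy evidence about the quality of the alternatives, and elects the alternative favored by the most likely explanation [4, 17]. Such a rule is useful only if the explanation can be computed. Condorcet's noise model leads to Kemeny's rule, whose winner problem is $\Theta_2^P$-complete [10].

Random utility models (RUMs) offer a way around this. A voter gives alternative $c$ the utility $X_c=\theta_c+\zeta_c$, with independent noise terms, and reports the resulting order. Gumbel noise gives the Plackett–Luce model, which has fast estimation algorithms [11]. Azari Soufiani, Parkes and Xia [2] proved that the log-likelihood is concave in $\vec\theta$ for every log-concave noise distribution. Later work studies estimation from partial rankings [8], composite likelihoods [18], and learning a ranking under log-concave noise [1].

Having many usable models raises the question of which one to use. In [2], normal and Gumbel models are compared by their likelihood on election and sushi data. It is natural to complete this program by maximizing the likelihood over the noise distribution as well as the utilities, as Cosslett [5] does for binary choice. The log-concave class appears well suited to this, since each of its members gives a concave problem. We ask whether the resulting voting rule can be computed.

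### 1.1 Our Contributions

Our main result, Theorem 1, is that it cannot. We assume that the alternatives share one unknown log-concave noise distribution and that each ballot ranks a subset of them. For a sufficiently large fixed number of alternatives, no algorithm always outputs a maximum likelihood winner. The algorithm may break ties as it likes, and may even miss the top utility by a fixed number of standard deviations. On profiles with a unique winner, no correct algorithm has a computable bound on its running time. Kemeny's rule, by comparison, takes linear time once the number of alternatives is fixed.

Theorem 2 shows that, for complete rankings, the decision version of the same model selection problem is undecidable.

Both theorems concern exact maximization, and do not rule out finding a model of nearly optimal likelihood. We give no explicit bound on the number of alternatives. We leave open whether a winner can always be computed when all ballots are complete.

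The proof writes an infinite computation into the tail of a log-concave distribution. Ranking probabilities force every fitting distribution to contain such a computation. The main difficulty is to make these probabilities rational numbers that can be calculated without knowing how the computation proceeds. A dimension argument achieves this.

Some of the tools come from graph limits. Forcing structure through the vanishing integral of a square is standard there [12], and inequalities between subgraph densities are undecidable [9]. Our compensation argument is related to that of Grzesik, Král' and Lovász [7], who vary a graphon while holding finitely many densities fixed. We also use Chen's multiplication rule for iterated integrals [3]. In contrast to Theorem 2, the ranking laws of *arbitrary* independent utilities form a semialgebraic set; see [16] and the references there.

## 2 RUMs and Model Selection

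Let $\mathcal C$ be a set of $m$ alternatives. A *ballot* is a linear order on a subset of $\mathcal C$, and says nothing about the other alternatives. A *profile* $D$ is a finite list of ballots.

Let $\mathcal F$ be the set of distribution functions with a log-concave density. For $F\in\mathcal F$ and $\vec\theta\in\mathbb R^{\mathcal C}$, draw the $\zeta_c$ independently from $F$. The likelihood is
$$
\mathcal L(F,\vec\theta;D)=\prod_{\pi\in D}\Pr\big(X_{\pi(1)}>X_{\pi(2)}>\cdots\big).
$$
It is unchanged by translating $F$, translating $\vec\theta$, or multiplying all utilities by a positive number. In particular, we need not center $F$.

A *joint MLE* is a maximizer over $\mathcal F\times\mathbb R^{\mathcal C}$. A *winner* is an alternative with the largest $\theta_c$ in some joint MLE.

Group the ballots by the subset they rank. An *exact fit* is a pair $(F,\vec\theta)$ that reproduces the empirical distribution of every group. By Gibbs' inequality, if an exact fit exists, then the joint MLEs are precisely the exact fits.

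The profiles in Theorem 1 also satisfy the usual condition for bounded utility estimates [2, 6].

**Condition 1.** *The directed graph with an edge $c\to c'$ whenever some ballot has $c\succ c'$ is strongly connected.*

Write $G$ for the distribution function of the difference of two independent draws from $F$, so that $\Pr(c\succ c')=G(\theta_c-\theta_{c'})$. It is continuous, and $G(0)=1/2$. Because the support of $F$ is an interval, $G$ is strictly increasing wherever $0<G<1$. Write $\sigma(F)$ for the standard deviation of $F$. A log-concave density $f$ satisfies $\sigma(F)\sup f\le1$ [13, Lemma 5.5].

**Example 1 (Truncated Gumbel noise).** Let $U^\circ(x)=2^{-2^{-x}}$ for $x\le0$ and $U^\circ(x)=1/2$ for $x\ge0$. Then $2U^\circ\in\mathcal F$, and
$$U^\circ(x-1)=U^\circ(x)^2\qquad(x\le0).$$
We will store information in violations of this identity.

## 3 Uncomputability under Log-Concavity

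**Theorem 1.** *Fix $M\ge0$. For all sufficiently large $m$, no algorithm solves the following problem. Given a profile on $m$ alternatives that satisfies Condition 1 and has an exact fit, output an alternative $c$ such that*
$$\theta_c\ge\max_{c'}\theta_{c'}-M\sigma(F)$$
*for some joint MLE $(F,\vec\theta)$. In particular, no algorithm always outputs a winner.*

The proof rests on the following lemma, proved in Sections 4 and 5.

**Lemma 1.** *Let $H_0,H_1\subseteq\mathbb N$ be recursively enumerable. For every sufficiently large even $K$ there exist:*

- *a finite set of alternatives, called the* core, *partitioned into nonempty types $0,\dots,J$;*
- *an integer $\ell>J$ and a rational $\tau\in(0,1/4)$;*
- *a computable sequence of rational vectors $p_n$, indexed by the rankings of the core;*
- *a decidable set of* valid *$n$, for each of which $p_n$ is a strictly positive probability vector.*

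*They have the following properties.*

*(a) If $n\notin H_0\cap H_1$, then $n$ is valid, and $p_n$ is the ranking law of some $F\in\mathcal F$ with $\theta_c=\operatorname{type}(c)$.*

*(b) Suppose $n$ is valid and $p_n$ is the ranking law of $(F,\vec\theta)$, where $F\in\mathcal F$. After an increasing affine change of the utility scale, $\theta_c=\operatorname{type}(c)$, $\sigma(F)<4$, and at least one of the following holds:*
$$n\notin H_0\quad\text{and}\quad G(-\ell)\le2\tau,\tag{1}$$
$$n\notin H_1\quad\text{and}\quad G(-\ell-K+2)>2\tau.\tag{2}$$

**Proof of Theorem 1:** There are disjoint recursively enumerable sets $H_0,H_1$ such that no decidable set contains $H_0$ and avoids $H_1$ [15]. Apply Lemma 1 to them with $K>8M+2$. By (a), every $n$ is valid.

Fix a core alternative $c_0$ of type $0$. Let $\omega_n$ be the probability under $p_n$ that an alternative of type $1$ beats $c_0$. Put $T=\ell+K/2-1$, and add new alternatives $c_1,\dots,c_T$ and $b$. Write $a=c_T$. Clearing denominators, form a profile $D_n$ with these ballots:

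- rankings of the core, with frequencies $p_n$;
- for each $j<T$, comparisons of $c_{j+1}$ and $c_j$, won by $c_{j+1}$ with frequency $\omega_n$;
- comparisons of $c_0$ and $b$, won by $c_0$ with frequency $2\tau$.

To reach any larger $m$, add alternatives that each split two comparisons with $c_0$. The profile is computable from $n$ and satisfies Condition 1.

Take the model in (a), set $\theta_{c_j}=j$, solve $G(-\theta_b)=2\tau$, and give the padding alternatives utility $0$. This is an exact fit, so every joint MLE is an exact fit.

Normalize any joint MLE as in (b). Strict monotonicity of $G$ gives $\theta_{c_j}=j$, and utility $0$ for the padding alternatives. Thus $a$ is strictly above every alternative except possibly $b$. Moreover, $G(-\theta_b)=2\tau$.

If $n\in H_0$, then (2) holds, so $\theta_b>\ell+K-2$. Hence $b$ leads every other alternative by more than $K/2-1>M\sigma(F)$.

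If $n\in H_1$, then (1) holds, so $\theta_b\le\ell$. Hence $a$ is the unique winner, and $b$ trails it by more than $M\sigma(F)$.

An algorithm as in the statement halts on every $D_n$. The set of $n$ on which it outputs $b$ is then decidable, contains $H_0$ and avoids $H_1$. This is a contradiction. $\Box$

**Corollary 1.** *For all sufficiently large $m$, no algorithm finds the winner within a computable time bound on all profiles that have a unique winner.*

**Proof:** Run such an algorithm on $D_n$, stop it at the time bound, and accept if it has output $b$. This again separates $H_0$ from $H_1$. $\Box$

The core alone gives a result for complete ballots.

**Theorem 2.** *There is an $m$ for which the following is undecidable. Given a profile $D$ of complete rankings of $m$ alternatives and a rational $r$, is $\mathcal L(F,\vec\theta;D)\ge r$ for some $F\in\mathcal F$ and some $\vec\theta$?*

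**Proof:** Apply Lemma 1 with $H_0=H_1=H$, the halting set. If $n$ is not valid, then $n\in H$ by (a). Otherwise, form a profile with frequencies $p_n$, and let $r=\prod_{\pi\in D}p_n(\pi)$. The value $r$ is reached if and only if there is an exact fit. By (a) and (b), this happens if and only if $n\notin H$. $\Box$

## 4 Forcing a Computation by Rankings

In this section we define the core and validity, and prove Lemma 1(b). The argument works for any integer $N\ge1$ and any rational $\tau\in(0,1/4)$. These two constants are chosen in Section 5, and the core does not depend on them.

### 4.1 Machines as Polynomials

Take a register machine [14] with two entry labels $q_0,q_1$, with the following behavior. Started at $q_v$ with $n$ in its first register and zero in the others, it halts if and only if $n\in H_v$. Add two labels, $\mathsf{wait}$ and $\mathsf{last}$. Encode the labels by distinct rationals in $[0,1]$, and a register containing $k$ by $y=2^{-k}$.

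A *state* is a vector $s=(q,\vec y,z,\tau,W)\in\mathbb R^d$, where $z$ is a timer and $W$ is a witness. A transition from $s$ to $s'$ may read a real number $u$. Each transition is one of the following systems of equations. In each, $W'$ is free and every other coordinate is unchanged unless its new value is specified.

| Label $q$ | Equations | Label $q'$ |
|---|---|---|
| increment register $j$ | $y_j'=y_j/2$ | its successor |
| test register $j$ | $y_j=1$ | its zero successor |
| test register $j$ | $(1-y_j)W=1,\ y_j'=2y_j$ | its nonzero successor |
| $\mathsf{wait}$ | $(1-z)W=1,\ z'=2z$ | $\mathsf{wait}$ |
| $\mathsf{wait}$ | $z=1,\ W^2=\tau-u$ | $q_0$ |
| $\mathsf{wait}$ | $z=1$ | $\mathsf{last}$ |
| $\mathsf{last}$ | $W^2=u-2\tau$ | $q_1$ |

The halting label has no transition. For each transition, including its two label equations, take the sum of the squared residuals. Let $R(u,s,s')$ be the product of these sums. It is a rational polynomial whose real zeros are exactly the transitions.

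The initial state $s^0$ has label $\mathsf{wait}$, registers $(2^{-n},1,\dots,1)$, timer $2^{-N}$, threshold $\tau$ and witness $1/(1-2^{-N})$.

**Lemma 2.** *Suppose real sequences starting from $s^0$ satisfy $R(u^k,s^k,s^{k+1})=0$ for all $k\ge0$. Then either $u^N\le\tau$ and $n\notin H_0$, or $u^{N+1}\ge2\tau$ and $n\notin H_1$.*

**Proof:** The first $N$ transitions double the timer to $1$. The sequence must then enter $q_0$ or $q_1$, and the witness gives the corresponding inequality. From there it follows the machine, which cannot halt because the sequence is infinite. $\Box$

Conversely, if $n\notin H_v$, define the *$v$-run* by following the route through $q_v$, with unused witnesses set to $0$. Only one of its entries depends on the readings:
$$W^N=\sqrt{\tau-u^N}\quad(v=0),\qquad W^{N+1}=\sqrt{u^{N+1}-2\tau}\quad(v=1).\tag{3}$$
All other entries lie in $[0,2]$. The states $s^0,\dots,s^{N-1}$ are rational, independent of $v$, and computable for every $n$.

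### 4.2 Polynomial Tests

Let $L=d+3$, let $K>4L+5$ be even, and put $P=2^K$ and $J=K+L+1$. In variables $u_0,\dots,u_J$, define
$$e_j=u_{j+1}-u_j^2,\qquad \mu_0=(1-2u_1)\,e_0\,e_{2L+3},\qquad \mu_1=(1-2u_0)\,e_0\,e_L.$$
The polynomials $\mu_0$ and $\mu_1$ will locate the start of a computation and its successive states.

The first test checks the initial state:
$$Q_0=\mu_0^2\Big[(1-2u_0)^2+e_1^2+\big|(e_{L+3},\dots,e_{2L+3})-e_{2L+3}\,(1,s^0,0,0,1)\big|^2\Big].$$

The second checks a transition. Write
$$(e_0,\dots,e_{L-1})=e_0\,(1,s,\beta,w),\qquad (e_K,\dots,e_{K+L})=e_0^P\,(\alpha,s',\beta',w',\hat\alpha),$$
and set
$$E=(\alpha-1)^2+(\hat\alpha-1)^2+\beta'^2+R(u_0,s,s')^2-\beta w.\tag{4}$$
Multiply $\mu_1E$ by a power of $e_0$ that clears the denominators of $E$, and let $Q_1$ be the square of the result. When $\beta=0$, the equation $E=0$ forces a correct transition and $\beta'=0$. When $\beta\ne0$, it can always be met by choosing $w$. Section 5 uses this freedom.

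Finally, let $Q_2=\mu_0^2$. The degrees of the three tests have a bound independent of $s^0$. The core consists of $\nu$ alternatives of each type $0,\dots,J$, where $\nu$ exceeds this bound. Let $m_0$ be its size.

Suppose $\theta_c=\operatorname{type}(c)$. Put $U=F/2$, and define the *window* at $x$ to be $u(x)=(U(x),U(x-1),\dots,U(x-J))$. Let
$$\langle Q\rangle=\sum_{j=0}^J\int Q(u(x))\,dF(x-j).$$
For exponents $a_i<\nu$, the integral $\int\prod_iF(x-i)^{a_i}\,dF(x-j)$ is a ranking probability. It is the probability that a given alternative of type $j$ beats $a_i$ given other alternatives of type $i$, for all $i$ at once. Fixing these choices expresses each $\langle Q_0\rangle,\langle Q_1\rangle,\langle Q_2\rangle$ as a rational linear form in the ranking law.

Call $n$ *valid* if $p_n$ is a strictly positive probability vector under which:

1. any two alternatives of the same type beat each other with probability $1/2$;
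2. all probabilities that type $j+1$ beats type $j$ have one common value, greater than $1/2$;
3. the linear forms satisfy $\langle Q_0\rangle=\langle Q_1\rangle=0<\langle Q_2\rangle$.

These conditions are decidable once $p_n$ is computable.

### 4.3 Decoding an Exact Fit

**Proof of Lemma 1(b):** By strict monotonicity of $G$, the first two conditions make the types equally spaced, with positive spacing. Normalize so that $\theta_c=\operatorname{type}(c)$.

The tests $Q_0,Q_1$ are nonnegative and continuous. They therefore vanish at $u(x)$ for all $x$ in the support of $\sum_jdF(x-j)$. The window is constant on the closure of each interval outside this support, so they vanish for every $x$.

Since $\langle Q_2\rangle>0$, there is an $x_*$ with $\mu_0(u(x_*))\ne0$. From $Q_0=0$ we get $u_0=1/2$, $u_1<1/2$ and $u_2=u_1^2$ at this point. Hence
$$F(x_*)=1,\qquad F(x_*-2)<1/2.\tag{5}$$
It follows that $\sup f>1/4$, so $\sigma(F)<4$.

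Put $x_k=x_*-L-3-kK$. We claim that the window at $x_k$ has
$$(e_0,\dots,e_L)=A_k\,(1,s^k,0,w_k,1),\qquad A_k\ne0.$$
For $k=0$ this follows from $Q_0=0$. If it holds for $k$, then $\mu_1(u(x_k))\neq0$ by (5), so $E=0$. Since $\beta=0$, equation (4) gives the claim for $k+1$, together with $R(U(x_k),s^k,s^{k+1})=0$.

Set $\ell=L+3+NK$, which exceeds $J$, and apply Lemma 2. In its first case, $n\notin H_0$ and $F(x_*-\ell)\le2\tau$. As the noise never exceeds $x_*$,
$$G(-\ell)\le F(x_*-\ell)\le2\tau.$$
In its second case, $n\notin H_1$ and $F(x_*-\ell-K)\ge4\tau$, so
$$G(-\ell-K+2)\ge F(x_*-\ell-K)\big(1-F(x_*-2)\big)>2\tau.\qquad\Box$$

## 5 Hiding a Computation in Log-Concave Noise

In this section we choose $N$ and $\tau$, construct $p_n$, and prove Lemma 1(a).

Write $\Psi(U)\in\mathbb R^B$, with $B=m_0!$, for the ranking law of the core when $F=2U$ and $\theta_c=\operatorname{type}(c)$. Given the other utilities, a ranking confines each utility to an interval. Replacing the noise terms one at a time therefore shows that
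$$\|\Psi(U)-\Psi(V)\|_\infty\le4m_0\sup|U-V|.\tag{6}$$
We also recall that pointwise convergence of distribution functions to a continuous distribution function is uniform.

### 5.1 Signals and Regularity

A *signal* is a $C^3$ function $g$ on $(-\infty,0]$ that vanishes on $[-1,0]$. It defines a function $U$, of class $C^3$ on $(-\infty,0]$, by
$$U=U^\circ\ \text{ on }[-1,\infty),\qquad U(x-1)=U(x)^2+g(x)\quad(x\le0).$$
Thus $e_j(u(x))=g(x-j)$ whenever $x\le j$.

*Slot* $r\ge0$ is the interval $[-r-1,-r]$. We parameterize it by the *phase* $t=U^\circ(x+r)\in[1/4,1/2]$. Let $U_r(t)$ and $g_r(t)$ be the restrictions of $U$ and $g$ to this slot. Then
$$U_0(t)=t,\qquad U_{r+1}=U_r^2+g_r.$$
On functions of $t$ we use the submultiplicative norm $\|h\|=\sum_{j=0}^3\sup|h^{(j)}|/j!$.

For positive $U$, put $\kappa_U(x)=-2^x\log_2U(x)$ on $x\le0$, so that $\kappa_{U^\circ}=1$. Call $U$ *regular* if $\kappa_U$ is bounded, $\inf\kappa_U>3/4$, and
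$$\max_{1\le j\le3}\ \sup\big|(\ln\kappa_U)^{(j)}\big|<\xi.$$
Here $\xi$ is a small absolute constant, fixed in the next proof. Regularity is an open condition on $\kappa_U$ in the uniform $C^3$ norm.

**Lemma 3.** *(a) If $U$ is regular, then $2U\in\mathcal F$, with positive density on $(-\infty,0)$.*

*(b) Let $V$ be regular, with a signal $g$ of bounded support. There is a constant $C$ such that the function $U$ with signal $g+h$ satisfies $\kappa_U\to\kappa_V$ in the uniform $C^3$ norm as*
$$|h|_C:=\sup_r e^{C2^r}\|h_r\|\to0.$$
*This holds uniformly over $C^3$-compact families of such $g$ with a common bounded support.*

**Proof:** (a) Put $\Phi=-\ln U>1/2$ and $\psi=-\Phi'/\Phi=\ln2-(\ln\kappa_U)'$. The density is $f=2e^{-\Phi}\Phi\psi$, and
$$(\ln f)''=-\Phi(\psi^2-\psi')-\psi'+(\ln\psi)''.$$
For small $\xi$, we have $f>0$ and $(\ln f)''\le-\tfrac12(\ln2)^2+O(\xi)<0$. Also $U(-\infty)=0$ and $U(0)=1/2$.

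(b) Suppose $g_r=0$ for $r\ge r_*$, and put $\chi_r=2^{-r}\ln U_r$. Each of the finitely many $\chi_r$ with $r\le r_*$ converges to its counterpart for $V$. For $r\ge r_*$, that counterpart is one fixed function $\chi$. Take $C=2(\|\chi\|+1)$.

Suppose $r\ge r_*$, $\|\chi_r-\chi\|\le1$ and $|h|_C\le1/2$. Then $\|h_r/U_r^2\|\le|h|_C$, and
$$\|\chi_{r+1}-\chi_r\|=2^{-r-1}\big\|\ln(1+h_r/U_r^2)\big\|\le2^{-r}|h|_C.$$
Summing these bounds shows inductively that $\sup_{r\ge r_*}\|\chi_r-\chi\|\to0$. On slot $r$, the function $\kappa_U$ equals $\chi_r$ times a fixed smooth function of $t$. This proves the convergence, and all the bounds are uniform over compact families. $\Box$

### 5.2 Finite Signals

*Period* $k$ consists of slots $kK,\dots,kK+K-1$. Its *zone* consists of slots $kK$ and $kK+1$. Its *block* consists of slots $r_k,\dots,r_k+L$, where $r_k=kK+L+2$. Zones will change the weight of the tail, and blocks will store states. All signals below vanish outside the zones and blocks.

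Among zone and block slots, two in the same period are at most $2L+2$ apart. Two in different periods are at least $K-2L-2>2L+3$ apart. Distance $L$ occurs only between the first and last slots of a block. Consequently,
$$\mu_1(u(x))\ne0\ \Rightarrow\ x\text{ lies in some slot }r_k,\qquad \mu_0(u(x))\ne0\ \Rightarrow\ 0<x<1.\tag{7}$$

Choose $B+1$ disjoint closed intervals $[t_j^-,t_j^+]\subset(1/4,1/2)$ with rational endpoints, numbered $j=1,\dots,B+1$ and called *lanes*. Let $\varphi_j(t)=\big((t-t_j^-)(t_j^+-t)\big)^4$ on lane $j$, and $0$ elsewhere. The recursion for $U_r$ acts separately on each phase, so a signal supported in one lane does not affect the others.

Put $k_l=2(B+2-l)$ for $0\le l\le B+1$. The class $\mathcal S_l$ consists of the sums of the following signals.

- **Zone signals.** In finitely many periods $k\ge k_l$, the zone carries a polynomial in $y=U^\circ(x+kK)$ that is divisible by $(y-1/16)^4(1/2-y)^4$. On the two slots of the zone, $y=t$ and $y=t^2$.
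- **Lane signals.** For each $1\le j\le l$, the blocks $k\ge k_j$ carry the vectors $A_k(1,s^k,\beta,w_k,1)$, one entry per slot. Here $\beta\ne0$ is a constant, the $s^k$ are arbitrary vectors of polynomials in $t$, and $A_{k_j}$ is $\varphi_j$ times a polynomial. For constants $\alpha_k$, finitely many of them nonzero,
$$A_{k+1}=\alpha_kA_k^P,\qquad w_k=\frac{2(\alpha_k-1)^2+\alpha_k^2\beta^2+R(U_{r_k},s^k,\alpha_ks^{k+1})^2}{\beta}.\tag{8}$$

Each lane has its own parameters. The definition is not circular, since $U_{r_k}$ depends only on the signal in earlier slots. These signals have bounded support, and $\mathcal S_0\subseteq\cdots\subseteq\mathcal S_{B+1}$. By (4), (7) and (8), $Q_1$ vanishes on all their windows.

Bounding the degrees and the number of periods writes $\mathcal S_l$ as an increasing union of finite-dimensional families. Their parameters are the free polynomial coefficients, the $\alpha_k$ and the $\beta$'s.

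To calculate ranking laws, we use formal linear combinations of words in the core alternatives. Words multiply by concatenation, and a word with a repeated letter is zero. For an interval $I$, define
$$S_U(I)=1+\sum_{c_1\cdots c_j}\Pr\big(X_{c_1}<\cdots<X_{c_j},\text{ all in }I\big)\,c_1\cdots c_j.$$
Independence gives Chen's rule
$$S_U(I\cup I')=S_U(I)\,S_U(I')\tag{9}$$
when $I$ lies immediately to the left of $I'$. Each $S_U(I)$ is invertible by a finite geometric series. Also, $S_U(\mathbb R)$ and $\Psi(U)$ determine each other by rational linear operations.

**Lemma 4.** *On each finite-dimensional family, there is a polynomial map in the parameters and the $\beta^{-1}$'s, with rational coefficients, that equals $\Psi(U)$ whenever $U$ is regular.*

**Proof:** Between consecutive integers, the window is piecewise polynomial in $t$, with fixed rational breakpoints. Its coefficients are polynomials of the stated kind. The same then holds for the iterated integrals that make up $S_U$ on that interval.

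If the signal vanishes from slot $r$ on, then $u_j=u_0^{2^j}$ for $x\le-r$. Integrating in the variable $u_0$ shows that $S_U((-\infty,-r])$ is a rational polynomial in $U(-r)$. No utility exceeds $J$, so (9) completes the proof. $\Box$

### 5.3 Compensation

We use three standard facts about complex varieties.

- The Zariski closure of the image of an irreducible variety under a regular map is irreducible.
- A proper inclusion of irreducible varieties strictly increases the dimension.
- A dominant regular map from a Zariski open subset of affine space to a variety $Y$ has, on a nonempty Zariski open set, rank $\dim Y$ and values at smooth points of $Y$.

Let $Y_l\subseteq\mathbb C^B$ be the Zariski closure of the values of the maps in Lemma 4 on $\mathcal S_l$. The finite-dimensional families give an increasing sequence of irreducible varieties, which must stabilize. Thus $Y_l$ is irreducible and is already obtained from one family.

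The chain $Y_0\subseteq\cdots\subseteq Y_{B+1}$ has $B+2$ members, with dimensions between $0$ and $B$. We may therefore fix an index $i\le B$ such that
$$Y_i=Y_{i+1}=:Y.$$
This equality allows signals in $\mathcal S_i$ to cancel the effect of lane $i+1$ on the ranking law.

**Lemma 5.** *There are a rational vector $p^*$, a number $\eta>0$, and a compact parameter set $\Lambda$ in one finite-dimensional family of $\mathcal S_i$, with the following properties.*

*(a) The corresponding functions $V_\lambda$, $\lambda\in\Lambda$, are regular even with $\xi/2$ in place of $\xi$, and $\kappa_{V_\lambda}<3/2$.*

*(b) Let $\widetilde U_\lambda$, $\lambda\in\Lambda$, be regular functions depending continuously on $\lambda$ in the supremum norm. If $\Psi(\widetilde U_\lambda)\in Y$ and $\sup|\widetilde U_\lambda-V_\lambda|<\eta$ for every $\lambda$, then $\Psi(\widetilde U_\lambda)=p^*$ for some $\lambda$.*

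**Proof:** Take a family whose image is Zariski dense in $Y$. Setting all $\beta$'s to $1$ and all other parameters to $0$ gives the zero signal. By Lemma 3(b), property (a) holds in a real neighborhood of this point. The rational points of that neighborhood are Zariski dense. We can thus choose a rational $\lambda^*$ there at which the map has rank $\dim Y$ and its value $p^*$ is a smooth point of $Y$. By Lemma 4, $p^*$ is rational.

Choose an invertible Jacobian minor of size $\dim Y$. Freeze the parameters outside its columns, and let $\Pi$ be the coordinate projection given by its rows. Then $\Pi$ is an isomorphism on the tangent space of $Y$ at $p^*$. It is therefore injective on $Y\cap O$ for some open neighborhood $O$ of $p^*$.

By the real inverse function theorem, $\Theta(\lambda)=\Pi\Psi(V_\lambda)$ maps a compact neighborhood $\Lambda$ of $\lambda^*$ homeomorphically onto a closed ball centered at $\Pi p^*$. Take $\Lambda$ small enough that (a) holds and all $\Psi(V_\lambda)$ lie in $O$.

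For small $\eta$, inequality (6) shows that all $\Psi(\widetilde U_\lambda)$ lie in $O$. It also shows that the continuous map
$$y\longmapsto \Pi p^*+y-\Pi\Psi\big(\widetilde U_{\Theta^{-1}(y)}\big)$$
sends the ball into itself. Brouwer's fixed point theorem gives a $\lambda$ with $\Pi\Psi(\widetilde U_\lambda)=\Pi p^*$. Injectivity on $Y\cap O$ gives $\Psi(\widetilde U_\lambda)=p^*$. $\Box$

### 5.4 The Infinite Run

**Two tails.** Choose $N_0\ge k_0$ so large that, for all $\lambda\in\Lambda$, the signal of $V_\lambda$ vanishes from period $N_0$ on and $V_\lambda(-N_0K)<\eta/2$.

Next choose $N>N_0$ and a smooth function $\rho$ that increases from $1$ to $8P$ as $x$ decreases. We require that $\rho$ vary only on compact subintervals of the interiors of the slots $kK+1$, for $N_0\le k\le N$. We also require that the first three derivatives of $\ln\rho$ be at most $\xi/2$ in absolute value. Both requirements can be met by taking $N$ large and dividing the increase of $\ln\rho$ equally among these slots.

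Define
$$V^0_\lambda=(V_\lambda)^{\rho},\qquad V^1_\lambda=V_\lambda,\qquad \tau=2^{-4\cdot2^{r_{N+1}}}.$$
Both functions are regular, since $\kappa_{V^0_\lambda}=\rho\,\kappa_{V_\lambda}$. Their signals differ only inside the zones of periods $N_0,\dots,N$. From $3/4<\kappa_{V_\lambda}<3/2$ we obtain
$$V^0_\lambda\le2^{-6\cdot2^{r_{N+1}}}<\tau\ \text{ on slot }r_N,\qquad V^1_\lambda\ge2^{-3\cdot2^{r_{N+1}}}>2\tau\ \text{ on slot }r_{N+1}.\tag{10}$$

**Inserting the run.** Suppose $n\notin H_v$. For $\varepsilon>0$ and $\beta\in[0,1]$, add to the signal of $V^v_\lambda$, in every block $k\ge0$, the vector
$$(\varepsilon\varphi_{i+1})^{P^k}\,(1,s^k,\beta,\beta,1).\tag{11}$$
Here $(s^k)$ is the $v$-run, with readings $u^k=U_{r_k}(t)$ taken from the function $U$ being constructed. Call the result $U_{\lambda,\beta}$.

As $\varepsilon\to0$, the one reading used in (3) converges in norm to that of $V_\lambda^v$, since it depends on finitely many earlier blocks. By (10), the square root in (3) is then real and bounded in norm.

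In period $k$, the added signal $h$ therefore satisfies $\|h_r\|\le C'(\varepsilon\|\varphi_{i+1}\|)^{P^k}$, and $2^r\le P^{k+1}$. Hence
$$|h|_C\le C'\sup_k\big(\varepsilon\|\varphi_{i+1}\|e^{CP}\big)^{P^k}\longrightarrow0\quad\text{as }\varepsilon\to0,\tag{12}$$
uniformly in $n,v,\lambda,\beta$.

By Lemma 3(b), there is a $\delta>0$ such that adding any signal with $|h|_C<\delta$ gives a regular function within $\eta/2$ of $V^v_\lambda$. Fix a rational $\varepsilon>0$ small enough for the preceding estimates, such that the base of the power in (12) is less than $1$ and the bound is less than $\delta$. None of our constants depends on $n$ or $v$.

**Removing the first blocks.** Put $r^\circ=k_{i+1}K$. Let $\widetilde U_{\lambda,\beta}$ equal $U^\circ$ for $x\ge-r^\circ-1$, and $U_{\lambda,\beta}$ for $x\le-r^\circ-1$. The two functions agree near the junction, because up to there they differ only in lane $i+1$. So $\widetilde U_{\lambda,\beta}$ is regular and lies within $\eta$ of $V_\lambda$.

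Its signal vanishes before slot $r^\circ$ and agrees with that of $U_{\lambda,\beta}$ after it. In slot $r^\circ$, which belongs to the zone of period $k_{i+1}$, the signal is supported in lane $i+1$.

**Lemma 6.** *For every $\lambda\in\Lambda$, $\Psi(\widetilde U_{\lambda,0})\in Y$.*

**Proof:** Since $Y$ is closed, by (6) it suffices to approximate $\widetilde U_{\lambda,0}$ uniformly by regular functions with signals in $\mathcal S_{i+1}$. We do this in three steps.

First, $\widetilde U_{\lambda,\beta}\to\widetilde U_{\lambda,0}$ on each slot as $\beta\to0$, and hence uniformly. So we may fix $\beta>0$. The blocks (11) then satisfy (8) with all $\alpha_k=1$, because $R$ vanishes along the run.

Second, end lane $i+1$ at a block $k>N+1$, by setting $\alpha_k=0$ and recomputing $w_k$ from (8). Regularity implies that the norms $\|U_r\|$ are bounded. For fixed $\beta$, the new $\|w_k\|$ is thus bounded independently of $k$. As in (12), the contribution of this block to $|h|_C$ tends to zero as $k\to\infty$. The truncated functions are therefore regular for large $k$, and remain so when their first blocks are removed. They agree with $\widetilde U_{\lambda,\beta}$ before block $k$, so they converge to it uniformly.

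Third, fix such a truncation. Its signal has the form required for $\mathcal S_{i+1}$, except that the witness (3) and finitely many zone signals need not be polynomials. Each exceptional zone signal is $C^3$ and compactly supported inside its zone. Dividing it by $(y-1/16)^4(1/2-y)^4$ and applying Weierstrass' theorem gives $C^3$ approximations of the permitted form. Approximate the witness by polynomials as well, and recompute all the $w_k$ from (8). Only finitely many slots are involved, so the signals converge in $C^3$. By Lemma 3(b), the resulting functions are eventually regular and converge uniformly. $\Box$

### 5.5 The Ranking Law

**Proof of Lemma 1(a):** Let $I=(-r^\circ-1,\infty)$. Windows at points of $I$ involve only slots up to $r^\circ+J<r^\circ+2K=k_iK$. On these slots $V^v_\lambda=U^\circ$, and (11) involves only states $s^k$ with $k<N$.

These parts of $U_{\lambda,0}$ and $\widetilde U_{\lambda,0}$ are therefore independent of $\lambda$ and $v$. They are piecewise polynomial in $t$, with rational coefficients and breakpoints. They can be computed for every $n$, whether or not the machine halts. Consequently
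$$S_n=S_{U_{\lambda,0}}(I),\qquad \widetilde S_n=S_{\widetilde U_{\lambda,0}}(I)$$
are defined, rational and computable for every $n$.

Let $S^*$ be the value of $S(\mathbb R)$ determined by the ranking law $p^*$. Define $p_n$ by reading off the coefficients of the full-length words in
$$S^*\,\widetilde S_n^{-1}\,S_n.\tag{13}$$
This sequence is computable. Its algorithm contains $p^*,i,N,\tau,\varepsilon$ and the lane endpoints as finitely many rational constants.

Now suppose $n\notin H_v$. The family $\widetilde U_{\lambda,0}$ is continuous in $\lambda$ on each slot, and hence in the supremum norm. Lemmas 5 and 6 give a $\lambda$ with $\Psi(\widetilde U_{\lambda,0})=p^*$.

Put $U=U_{\lambda,0}$ and $F=2U$. By Lemma 3(a), $F\in\mathcal F$. The windows of $U$ and $\widetilde U_{\lambda,0}$ agree to the left of $I$. By (9), $S_U(\mathbb R)$ equals (13), so $\Psi(U)=p_n$.

It remains to check that $n$ is valid. Every ranking has positive probability, since the density is positive on a half-line. The first two validity conditions follow from $\theta_c=\operatorname{type}(c)$.

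By (7), we need to check $Q_1$ only in the first slot of a block, in a lane where $e_0\ne0$. In lanes $1,\dots,i$, it vanishes by (8), because $U=V_\lambda$ in those lanes before period $N_0$ and their blocks are zero afterward. In lane $i+1$, it vanishes because (11) follows the $v$-run.

Also by (7), we need to check $Q_0$ only for $0<x<1$. There $u_0=1/2$, $e_1=0$, and
$$(e_{L+3},\dots,e_{2L+3})=\varepsilon\varphi_{i+1}(t)\,(1,s^0,0,0,1),\qquad t=U(x-1).$$
Hence $Q_0=0$.

Finally, for such $x$ with $t$ in the interior of lane $i+1$,
$$\mu_0=(1-2t)(t-1/4)\,\varepsilon\varphi_{i+1}(t)\ne0.$$
This set has positive measure under $dF(x-1)$. Therefore $\langle Q_2\rangle>0$, and $n$ is valid. $\Box$
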